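\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\sE}{\mathcal{E}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\OU}{\mathsf{U}}
\newcommand{\Ch}{\mathsf{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}

\title{The Gaussian Low-Degree Conjecture Fails\\ for Tensor Models with an I.I.D.\ Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
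The low-degree conjecture is usually applied to models whose hidden variables are i.i.d.\ and whose observations are conditionally independent. The counterexamples of Buhai, Hsieh, Jain, and Kothari and of Mao are not of this kind: they hide one algebraic codeword behind a random relabeling. We show that the Gaussian conjecture, with its standard Ornstein--Uhlenbeck noise, is false even within the i.i.d.\ class.

Our main example is a rank-one tensor of any order $k\geq3$, with i.i.d.\ uniform signs as its spike. It is observed entry by entry through a fixed smooth, nonadditive channel that has finite Fisher information and outputs a standard Gaussian at zero signal. For every signal exponent in the conjectured hard phase of tensor PCA, the channel can be chosen so that the advantage vanishes through degree $n^{\Omega(1)}$, yet a linear-time test succeeds after sufficiently small constant noise. For these rank-one models the restriction to $k\geq3$ is necessary.

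Stronger noise does not rescue the conjecture. For every noise rate $\eps<1$ and every $\gamma<1-\eps$, we give an i.i.d.-prior counterexample of sufficiently large constant order with vanishing advantage through degree $n^\gamma$. For independent samples in $\RR^n$ and sufficiently small constant noise, we give problems that $n^{1+\delta}$ samples solve efficiently, although the low-degree method predicts that $n^C$ are needed, for any prescribed $\delta>0$ and $C$. The corresponding question for Boolean graphs remains open.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

A hardness heuristic can survive counterexamples if a simple condition separates them from the problems to which it is applied. For the low-degree conjecture there is an obvious candidate: the hidden variables should be drawn independently. This paper shows that, for Gaussian observations, this condition is not enough.

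\paragraph{The low-degree method.}
Let $\QQ$ be a null distribution, and let $\PP$ be a planted distribution with likelihood ratio $\sL\in L^2(\QQ)$. The degree-$D$ advantage is
\[
  \Adv_{\leq D}(\PP,\QQ)
  =\sup_{\deg f\leq D}\frac{|\E_{\PP}f-\E_{\QQ}f|}{\sqrt{\Var_{\QQ}f}}
  =\|\sL^{\leq D}-1\|_{L^2(\QQ)}.
\]
Here $f$ ranges over nonconstant real polynomials, and $\sL^{\leq D}$ is the projection of $\sL$ onto degree at most $D$. The method grew out of sum-of-squares lower bounds \cite{BHK19,HKP17,HS17}. It reads a small advantage as evidence that testing requires time $\exp(\widetilde\Omega(D))$; see \cite{KWB22}.

\paragraph{The low-degree conjecture.}
Fix an order $k$, put $\sE_n=\binom{[n]}k$, and let $\QQ_n$ be the standard Gaussian law on $\RR^{\sE_n}$. Ornstein--Uhlenbeck noise $\OU_\eps$ sends each coordinate $y$ to $\sqrt{1-\eps}\,y+\sqrt\eps\,g$, with a fresh $g\sim N(0,1)$. A test \emph{strongly distinguishes} two sequences of laws if both of its error probabilities tend to zero.

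The conjecture below is due to Hopkins \cite{Hop18}, with the noise operator proposed by Holmgren and Wein \cite{HW21}. We follow the formulation in \cite[Conjecture~1.1]{HKK26}.

\begin{conjecture}[Gaussian low-degree conjecture]
\label{conj}
Let $\PP_n$ be a law on $\RR^{\sE_n}$ that is invariant under permutations of $[n]$. If $\Adv_{\leq D_n}(\PP_n,\QQ_n)=o(1)$ for some $D_n\geq(\log n)^{1+c}$ with $c>0$ fixed, then for no fixed $\eps\in(0,1)$ does a polynomial-time test strongly distinguish $\OU_\eps\PP_n$ from $\QQ_n$.
\end{conjecture}

We call $\PP_n$ an \emph{i.i.d.-prior model} if it is generated in two steps. First, hidden labels $x_1,\ldots,x_n$ are drawn independently from a common law. Then the entries $Y_e$ are drawn independently, each from a law that is the same symmetric function of $(x_i)_{i\in e}$. The prior and this function may depend on $n$. Spiked Wigner matrices, tensor PCA, stochastic block models, and planted clique all have standard formulations of this type.

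Earlier work leaves Conjecture~\ref{conj} open for such models.
\begin{itemize}
\item \textbf{Hidden codewords.}
Holmgren and Wein \cite{HW21} used error-correcting codes to show that symmetry is needed. Buhai et al.\ \cite{BHJK25} gave a symmetric Reed--Solomon example with a quasipolynomial-time test. The work closest to ours is that of Mao \cite{Mao26}, who disproved the polynomial-time conjecture for Boolean graphs and for Gaussian arrays. That construction has polylogarithmic degree, tolerates a small constant noise rate, and is sampled with advice. Its graphs cannot be realized by an i.i.d.-prior model (Proposition~\ref{prop:rows}).

\item \textbf{Noiseless algebra.}
Gaussian elimination solves noiseless XOR systems and completes exact rank-one tensors \cite{SZ24,GL24}. Lattice reduction solves other problems with natural priors \cite{DK22,ZSWB22}. These algorithms need nearly exact data, and the noise operator is meant to exclude them.

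\item \textbf{Other nulls and restricted tests.}
Jia and Vijayaraghavan \cite{JV26} found a natural problem with independent samples on which the prediction fails, but its null is not a product measure. Consequences of low-degree bounds for specific classes of tests, and limits on such consequences, appear in \cite{HKK26,CL26}.
\end{itemize}

Mao \cite{Mao26} asks for natural assumptions under which the conjecture could be restored. We show that an i.i.d.\ prior, a rank-one signal, a fixed smooth channel, and polynomially large degree do not suffice, even together.

\subsection{Our results}

Let $\varphi$ be the standard Gaussian density. For $\alpha>2$ and $t\in\RR$, let $\Ch_\alpha(t)$ be the law with density
\[
  \varphi(y)\bigl(1+\tanh(t\,h_\alpha(y))\bigr),
  \qquad h_\alpha(y)=y\,e^{y^2/(2\alpha)}.
\]
This is a skewed Gaussian of the type introduced by Azzalini \cite{Azz85}. To sample it, draw $G\sim N(0,1)$, keep it with probability $(1+\tanh(t\,h_\alpha(G)))/2$, and otherwise negate it. The channel does not depend on $n$, and $\Ch_\alpha(0)=N(0,1)$. Its Fisher information at zero is
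\[
  I_\alpha=\E h_\alpha(G)^2=(1-2/\alpha)^{-3/2}<\infty.
\]

In ordinary tensor PCA, the entries have signal $n^{-s}\prod_{i\in e}x_i$ and additive Gaussian noise. Detection is possible but believed to be hard when $k/4<s<(k-1)/2$ \cite{MR14,KWB22}. Our first theorem covers this whole range.

\begin{theorem}[A rank-one counterexample]
\label{thm:rankone}
Fix $k\geq3$, $s\in(\frac k4,\frac{k-1}2)$, and $\alpha\in(2,\frac{k-1}s)$. Let $\eps_0\in(0,1)$ satisfy
\begin{equation}
\label{eq:rankone}
  \sqrt{(1-\eps_0)(k-1)}-\sqrt{\eps_0}>\sqrt{\alpha s},
\end{equation}
as every sufficiently small $\eps_0$ does. Define $\PP_n$ by drawing $x$ uniformly from $\{\pm1\}^n$ and then, independently for each $e\in\sE_n$,
\[
  Y_e\sim\Ch_\alpha\Bigl(n^{-s}\prod_{i\in e}x_i\Bigr).
\]
\begin{enumerate}
\item $\Adv_{\leq D_n}(\PP_n,\QQ_n)=o(1)$ whenever $D_n=o\bigl(n^{(4s-k)/(k-2)}\bigr)$.
\item One deterministic $O(n^k)$-time test strongly distinguishes $\OU_\eps\PP_n$ from $\QQ_n$ for all $\eps\in[0,\eps_0]$.
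\end{enumerate}
\end{theorem}

For example, take $k=3$, $s=0.8$, $\alpha=2.1$, and $\eps_0=0.01$. The advantage then vanishes through degree $o(n^{0.2})$. As $s$ approaches $(k-1)/2$, the degree exponent approaches one, so the method predicts nearly exponential time for a problem solvable in time linear in its input. For sufficiently regular channels, Kunisky \cite{Kun24} shows that low-degree thresholds depend on the channel only through its Fisher information. Theorem~\ref{thm:rankone} shows that finite Fisher information does not ensure hardness below the usual threshold, even after noise.

The parameters in Theorem~\ref{thm:rankone} can be chosen for any $\eps_0<\frac12-\frac{\sqrt{k-1}}k$. Richer labels allow every noise rate.

\begin{theorem}[Every noise rate]
\label{thm:allnoise}
For every $\eps_0\in(0,1)$ and $\gamma\in(0,1-\eps_0)$, there are an order $k$ and explicit i.i.d.-prior models $\PP_n$ on $\RR^{\sE_n}$, with labels uniform in $\{0,1\}^n$, such that:
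\begin{enumerate}
\item $\Adv_{\leq n^\gamma}(\PP_n,\QQ_n)=o(1)$.
\item One deterministic $O(n^k)$-time test strongly distinguishes $\OU_\eps\PP_n$ from $\QQ_n$ for all $\eps\in[0,\eps_0]$.
\end{enumerate}
\end{theorem}

The method is also used to predict how many independent samples an efficient algorithm needs \cite{BBH21}. There the predicted exponent can be wrong by an arbitrary amount.

\begin{theorem}[Independent samples]
\label{thm:samples}
For every $C>1$ and $\delta\in(0,1)$, there are $\eps_0>0$ and explicit permutation-invariant laws $\mathsf Z_n$ on $\RR^n$ with the following property. Let $\PP_{n,N}$ draw $x$ uniformly from $\{\pm1\}^n$ and output $N$ samples $(x_1z_1,\ldots,x_nz_n)$, each with a fresh $z\sim\mathsf Z_n$. Let $\QQ_{n,N}=N(0,I_n)^{\otimes N}$.
\begin{enumerate}
\item If $N\leq n^C$, then $\Adv_{\leq n^{1-\delta}}(\PP_{n,N},\QQ_{n,N})=o(1)$.
\item If $N\geq n^{1+\delta}$, then one deterministic polynomial-time test strongly distinguishes $\OU_\eps\PP_{n,N}$ from $\QQ_{n,N}$ for all $\eps\in[0,\eps_0]$.
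\end{enumerate}
\end{theorem}

All three families are sampled directly from Gaussians and coin flips, without advice.

\paragraph{Extensions and limits.}
Section~\ref{sec:discussion} gives a Boolean version with $O(\log n)$ bits per hyperedge, which tolerates any prescribed rate below one of bitwise resampling. It also proves Conjecture~\ref{conj} for the matrix analogues of the models in Theorem~\ref{thm:rankone}. We do not obtain a counterexample with one bit per hyperedge, or with an additive Gaussian channel. Our guarantees do not extend to noise that resamples a constant fraction of whole tensor entries.

\subsection{Technical overview}

In the tensor models, a hidden sign $\chi_e$ is observed through the density $1+\chi_e\beta(y)$ relative to the null, where $\beta$ is odd and $|\beta|\leq1$. The low-degree bound and the test depend on different features of $\beta$.

\paragraph{Low-degree polynomials are controlled by the $L^2$ norm.}
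Put $p=\|\beta\|_2^2$. A set $H$ of entries contributes at most $p^{|H|}$ to the squared advantage, and it contributes only if $\prod_{e\in H}\chi_e$ is biased. For a rank-one signal this requires $H$ to cover each vertex an even number of times. Counting such sets gives the familiar condition $p\ll n^{-k/2}$.

\paragraph{The test uses the tail.}
Mao's test relies on columns that resampling leaves untouched. Ornstein--Uhlenbeck noise moves every entry, so we look instead for entries whose \emph{observed values} show that their signs can be trusted. Our $\beta$ is tiny in the bulk and almost one beyond $\sqrt{2a\log n}$, for a suitable constant $a$. An entry observed well beyond that level was also beyond it before the noise, except with polynomially small probability. Its sign is therefore a nearly error-free linear equation over $\FF_2$. In the rank-one model $2n$ equations suffice, which is far fewer than $n^{k/2}$. Solving on the most reliable positions is a classical idea in soft-decision decoding \cite{Dor74,FL95}.

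\paragraph{Handling strong noise.}
Strong noise forces the informative region to be large, so $p$ cannot be as small as $n^{-k/2}$. We compensate by making dependencies among the signs rarer. We take $\chi_e$ to be the sign of a degree-$r$ polynomial over $\FF_2$ evaluated at the indicator vector of $e$. Every vertex of a dependency then lies in at least $2^r$ of its members, so $p\ll n^{-k/2^r}$ is enough. The linear system has only $O(n^r)$ unknowns, and we choose $k$ much larger than $r$. Reed--Muller structure is also used, in different ways, in \cite{BLRS26,Mao26}.

\subsection{Organization and notation}

\paragraph{Organization.}
Section~\ref{sec:distributions} defines the tensor models and bounds their advantage. Section~\ref{sec:distinguisher} analyzes the test and proves Theorems~\ref{thm:rankone} and~\ref{thm:allnoise}. Section~\ref{sec:samples} proves Theorem~\ref{thm:samples}. Section~\ref{sec:discussion} treats Boolean observations, matrices, and open questions.

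\paragraph{Notation and conventions.}
Logarithms are natural. Limits are taken as $n\to\infty$ with $k$, $r$, and all exponents fixed. For a family $H$ of distinct sets, $\deg_H(S)$ is the number of members containing $S$. Running times count the comparison of an entry with a threshold as one step. For $G\sim N(0,1)$ and $u\geq1$, we use $\Pr\{G\geq u\}\leq e^{-u^2/2}$ and $\Pr\{G\geq u\}=\Theta(u^{-1}e^{-u^2/2})$.

\section{Models with vanishing low-degree advantage}
\label{sec:distributions}

\subsection{Two facts about Reed--Muller codes}

We need the classical distance bounds for Reed--Muller codes and their duals \cite[Chapter~13]{MS77}. The first says that a nonzero multilinear polynomial of degree at most $r$ over $\FF_2$ equals one on at least a $2^{-r}$ fraction of inputs. If such a polynomial $f$ is nonconstant, we may apply this to both $f$ and $1+f$, obtaining
\begin{equation}
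\label{eq:bias}
  \bigl|\E_u(-1)^{f(u)}\bigr|\leq1-2^{1-r}.
\end{equation}
We state the second in the language of set families and include its proof.

\begin{lemma}
\label{lem:dual}
Let $F$ be a nonempty family of distinct sets. If $\deg_F(S)$ is even whenever $0\leq|S|\leq d$, then $|F|\geq2^{d+1}$.
\end{lemma}

\begin{proof}
Taking $S=\varnothing$ gives $|F|\geq2$, which settles $d=0$. For $d\geq1$, pick an element $i$ that lies in some but not all members. Split $F$ into the members $F_1$ that contain $i$ and the rest $F_0$. For $|S|\leq d-1$, both $\deg_{F_1}(S)=\deg_F(S\cup\{i\})$ and $\deg_{F_0}(S)=\deg_F(S)-\deg_{F_1}(S)$ are even. By induction, each part has at least $2^d$ members.
\end{proof}

Fix $k\geq3$ and $1\leq r<k$, and put $\kappa=k/2^r$. Note that $k-1-\kappa>0$. Call $H\subseteq\sE_n$ \emph{$r$-even} if $\deg_H(S)$ is even whenever $1\leq|S|\leq r$.

\begin{lemma}
\label{lem:count}
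There is a constant $C_0=C_0(k,r)$ such that, for $1\leq t\leq n/\kappa$, at most $(C_0n^\kappa t^{k-1-\kappa})^t$ families of size $t$ are $r$-even.
\end{lemma}

\begin{proof}
Let $H$ be $r$-even with $|H|=t$, and let $i$ be a vertex that it covers. The members containing $i$ satisfy the hypothesis of Lemma~\ref{lem:dual} with $d=r-1$, so there are at least $2^r$ of them. Hence $H$ covers at most $v=\lfloor\kappa t\rfloor$ vertices. If $v<k$, there is no such family. Otherwise their number is at most
\[
  \binom nv\binom{\binom vk}{t}
  \leq\Bigl(\frac{en}{\kappa t}\Bigr)^{\kappa t}
      \Bigl(\frac{e(\kappa t)^k}{t}\Bigr)^t,
\]
because $u\mapsto(en/u)^u$ is increasing on $(0,n]$.
\end{proof}

\subsection{Construction and the advantage bound}

\paragraph{The hidden signs.}
Put $m=1$ if $r=1$, and $m=n$ if $r\geq2$. Draw $x_1,\ldots,x_n$ independently and uniformly from $\FF_2^m$. For $1\leq|S|\leq r$ and $e\in\sE_n$, define
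\[
  z_S=\sum_{j=1}^m\prod_{i\in S}x_{ij}\in\FF_2,
  \qquad
  \chi_e=\prod_{S\subseteq e,\ 1\leq|S|\leq r}(-1)^{z_S}.
\]
Thus $z_S$ is the generalized inner product \cite{BNS92} of the labels in $S$, and $\chi_e$ is a symmetric function of the labels in $e$. When $r=1$, we have $\chi_e=\prod_{i\in e}(-1)^{x_i}$, the rank-one signal of Theorem~\ref{thm:rankone}.

\paragraph{The observations.}
Let $(\sY,\nu)$ be either $\RR$ with the standard Gaussian measure or a cube $\{\pm1\}^w$ with the uniform measure. In both cases write $\QQ_n=\nu^{\otimes\sE_n}$. Let $\beta:\sY\to[-1,1]$ be odd, possibly depending on $n$. Given the labels, draw the entries independently, where $Y_e$ has density $1+\chi_e\beta$ with respect to $\nu$. This defines an i.i.d.-prior model, which we denote by $\PP_n(r,\beta)$.

\begin{proposition}
\label{prop:adv}
Let $p=\E_\nu\beta^2$, and let $1\leq D\leq n^\gamma$ for a fixed $\gamma<1$. If $p\,n^\kappa D^{k-1-\kappa}\to0$, then $\Adv_{\leq D}(\PP_n(r,\beta),\QQ_n)=o(1)$.
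\end{proposition}

\begin{proof}
Write $\chi_H=\prod_{e\in H}\chi_e$ and $\beta_H(y)=\prod_{e\in H}\beta(y_e)$. The likelihood ratio is
\[
  \sL(y)=\E_x\prod_{e\in\sE_n}\bigl(1+\chi_e\beta(y_e)\bigr)
        =\sum_{H\subseteq\sE_n}(\E\chi_H)\,\beta_H(y).
\]
Since $\E_\nu\beta=0$, the functions $\beta_H$ are orthogonal, with squared norms $p^{|H|}$. A monomial of degree at most $D$ involves at most $D$ entries, so it is orthogonal to $\beta_H$ when $|H|>D$. Therefore
\begin{equation}
\label{eq:advsum}
  \Adv_{\leq D}^2\leq\sum_{1\leq|H|\leq D}p^{|H|}(\E\chi_H)^2.
\end{equation}

By Lemma~\ref{lem:count}, for large $n$ the $r$-even families contribute at most
\[
  \sum_{t\geq1}\bigl(C_0\,p\,n^\kappa D^{k-1-\kappa}\bigr)^t=o(1).
\]

If $H$ is not $r$-even, then
\[
  f_H(u)=\sum_{1\leq|S|\leq r}\deg_H(S)\prod_{i\in S}u_i
\]
is a nonconstant polynomial over $\FF_2$, and $\chi_H=\prod_{j=1}^m(-1)^{f_H(x_{1j},\ldots,x_{nj})}$. The $m$ factors are independent, so \eqref{eq:bias} gives $|\E\chi_H|\leq(1-2^{1-r})^m$. This is zero when $r=1$. When $r\geq2$, we use $p\leq1$ and the fact that \eqref{eq:advsum} has at most $n^{kD}$ terms. These families then contribute at most $n^{kD}(1-2^{1-r})^{2n}=o(1)$.
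\end{proof}

\section{A noise-tolerant distinguisher}
\label{sec:distinguisher}

On $\RR$ the noise is $\OU_\eps$. On $\{\pm1\}^w$ it resamples each bit independently with probability $\eps$. For $y\in\sY$, let $y'$ be a noisy copy of $y$, and put
\[
  \widetilde\beta(y)=\E\beta(y').
\]
Both kinds of noise are reversible with respect to $\nu$, so they turn a density $f$ into the density $y\mapsto\E f(y')$. Both also commute with negation. Hence $\widetilde\beta$ is odd, and the noisy version of $\PP_n(r,\beta)$ is exactly $\PP_n(r,\widetilde\beta)$.

\subsection{The tail test}

The test is specified by a set $A\subseteq\sY$ with $A\cap(-A)=\varnothing$. Let $V=\sum_{j=1}^r\binom nj$.
\begin{enumerate}
\item Call $e$ \emph{selected} if $Y_e\in A\cup(-A)$. Put $b_e=0$ if $Y_e\in A$, and $b_e=1$ if $Y_e\in-A$.
\item If fewer than $2V$ entries are selected, output \textsc{Null}. Otherwise keep the first $2V$ in lexicographic order.
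\item Output \textsc{Planted} if the following system in $V$ unknowns $u_S\in\FF_2$ is solvable, and \textsc{Null} if it is not:
\begin{equation}
\label{eq:system}
  \sum_{S\subseteq e,\ 1\leq|S|\leq r}u_S=b_e
  \qquad\text{for every kept }e.
\end{equation}
\end{enumerate}
This takes $O(n^k)$ membership queries to $A$ and $O(n^k+n^{3r})$ further operations.

\subsection{Inconsistency under the null distribution}

\begin{lemma}
\label{lem:null}
Under $\QQ_n$, the test outputs \textsc{Planted} with probability at most $2^{-V}$.
\end{lemma}

\begin{proof}
Condition on the set of selected entries, and suppose it has at least $2V$ members. This fixes the left side of \eqref{eq:system}. By the symmetry of $\nu$, the right side is uniform in $\FF_2^{2V}$. The left side takes at most $2^V$ values.
\end{proof}

\subsection{Consistency under the noisy planted distribution}

\begin{lemma}
\label{lem:planted}
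Suppose that $\widetilde\beta\geq1-\eta$ on $A$, that $\eta n^r\to0$, and that $\nu(A)n^{k-r}\to\infty$. Then under $\PP_n(r,\widetilde\beta)$ the test outputs \textsc{Planted} with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Condition on the labels. Since $\widetilde\beta$ is odd, each entry is selected with probability $2\nu(A)$, independently of the others. The number selected is binomial with mean $2\nu(A)\binom nk$, and the ratio of this mean to $V$ tends to infinity. By Chebyshev's inequality, at least $2V$ entries are selected with probability $1-o(1)$.

For either value of $\chi_e$, the probability that $e$ is selected and $(-1)^{b_e}\neq\chi_e$ equals
\[
  \int_A(1-\widetilde\beta)\,\mathrm d\nu\leq\eta\,\nu(A).
\]
Now condition also on the set of selected entries. Each kept bit is wrong with probability at most $\eta/2$, so all $2V$ are correct with probability at least $1-V\eta=1-o(1)$. In that event $u_S=z_S$ solves \eqref{eq:system}.
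\end{proof}

We next verify these hypotheses for the channel $\Ch_\alpha$. For $\chi\in\{\pm1\}$, the law $\Ch_\alpha(n^{-s}\chi)$ has density $1+\chi\beta$ relative to $N(0,1)$, where
\begin{equation}
\label{eq:beta}
  \beta(y)=\tanh\bigl(n^{-s}h_\alpha(y)\bigr).
\end{equation}

\begin{lemma}
\label{lem:channel}
Fix $\alpha>2$, $s>0$, and $\eps_0\in(0,1)$ with
\begin{equation}
\label{eq:general}
  \sqrt{(1-\eps_0)(k-r)}-\sqrt{\eps_0r}>\sqrt{\alpha s}.
\end{equation}
Then the function \eqref{eq:beta} satisfies $\E_\nu\beta^2\leq I_\alpha n^{-2s}$. Moreover, there is a half-line $A$ for which the hypotheses of Lemma~\ref{lem:planted} hold at every $\eps\in[0,\eps_0]$.
\end{lemma}

\begin{proof}
The first claim follows from $|\tanh u|\leq|u|$.

Since \eqref{eq:general} is strict, we can choose rational $a>\alpha s$, $b\in(0,k-r)$, and $c>r$ such that
\[
  \sqrt{(1-\eps_0)b}-\sqrt{\eps_0c}\geq\sqrt a.
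\]
The same inequality then holds with any smaller $\eps$ in place of $\eps_0$. Take $A=[\sqrt{2b\log n},\infty)$. Then $\nu(A)=n^{-b-o(1)}$, so $\nu(A)n^{k-r}\to\infty$.

Fix $y\in A$, and write $y'=\sqrt{1-\eps}\,y+\sqrt\eps\,g$. With probability at least $1-n^{-c}$ we have $g\geq-\sqrt{2c\log n}$, and hence $y'\geq\sqrt{2a\log n}$. For large $n$, this implies $n^{-s}h_\alpha(y')\geq n^{a/\alpha-s}$, whose exponent is positive. Since $\tanh u\geq1-2e^{-2u}$, it follows that $\beta(y')\geq1-n^{-c}$ for large $n$. On the remaining event we use $\beta\geq-1$. Thus $\widetilde\beta(y)\geq1-3n^{-c}$, and $\eta=3n^{-c}$ satisfies $\eta n^r\to0$.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:rankone}]
The model is $\PP_n(1,\beta)$ with $\beta$ as in \eqref{eq:beta}, so $\kappa=k/2$. The exponent $(4s-k)/(k-2)$ lies in $(0,1)$. By Lemma~\ref{lem:channel},
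\[
  p\,n^{k/2}D_n^{k/2-1}
  \leq I_\alpha\,n^{-(4s-k)/2}D_n^{(k-2)/2}=o(1).
\]
Proposition~\ref{prop:adv} now gives item~1.

Condition \eqref{eq:rankone} is \eqref{eq:general} with $r=1$, so Lemmas~\ref{lem:null}--\ref{lem:channel} give strong distinction. The running time is $O(n^k+n^3)=O(n^k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allnoise}]
Choose the constants in the following order. Pick $\gamma'\in(\gamma,1-\eps_0)$, then $\alpha>2$ with $\alpha\gamma'/2<1-\eps_0$, and then $r\geq2$ with $2^{-r}<\gamma'-\gamma$. Put $s=\gamma'k/2$.

After division by $\sqrt k$, the left side of \eqref{eq:general} tends to $\sqrt{1-\eps_0}$ as $k\to\infty$, while the right side equals $\sqrt{\alpha\gamma'/2}$. We can therefore fix $k\geq3r$ for which \eqref{eq:general} holds. Let $\PP_n=\PP_n(r,\beta)$ with $\beta$ as in \eqref{eq:beta}.

For $D=\lfloor n^\gamma\rfloor$,
\[
  p\,n^\kappa D^{k-1-\kappa}\leq I_\alpha\,n^{k(-\gamma'+2^{-r}+\gamma)}=o(1),
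\]
so Proposition~\ref{prop:adv} gives item~1. Lemmas~\ref{lem:null}--\ref{lem:channel} give item~2, with running time $O(n^k+n^{3r})=O(n^k)$.
\end{proof}

\section{Independent samples}
\label{sec:samples}

A sample has no index $e$ to specify its equation. We let the positions of its large coordinates play that role.

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Fix an integer $k\geq2C/\delta$; in particular, $k\geq3$. Choose $\theta>0$ and then $\eps_0>0$ so that
\[
  \delta':=k\bigl((1+3\theta)^2-1\bigr)<\delta,\qquad
  \sqrt{3\eps_0}<\theta,\qquad
  \sqrt{1-\eps_0}\,(1+3\theta)\geq1+2\theta.
\]
Put $\ell=\sqrt{2\log n}$. For $y\in\RR^n$ and $e\in\sE_n$, define
\[
  J(y)=\{i:|y_i|\geq(1+\theta)\ell\},\qquad
  \psi_e(y)=\mathbf 1\{J(y)=e\}\prod_{i\in e}\sgn(y_i).
\]
The functions $\psi_e$ have Gaussian mean zero, disjoint supports, and equal norms. In particular, $\|\psi_e\|_2^2\leq\binom nk^{-1}$. Let $\mathsf Z_n$ have density $1+\sum_e\psi_e$ relative to $N(0,I_n)$. Given $x$, each sample then has density
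\[
  f_x=1+\sum_{e\in\sE_n}x^e\psi_e\in[0,2],
  \qquad x^e=\prod_{i\in e}x_i.
\]

\emph{The advantage.}
Expand the likelihood ratio $\E_x\prod_{j\leq N}f_x(y_j)$. Its terms are orthogonal and are indexed by a set of $t$ samples together with a sequence $e_1,\ldots,e_t$. The coefficient of a term is one if the sequence covers each coordinate an even number of times, and zero otherwise. Terms with $t>D$ are orthogonal to all polynomials of degree at most $D$. Hence
\[
  \Adv_{\leq D}^2\leq\sum_{t=1}^D\binom Nt\pi_t,
\]
where $\pi_t$ is the probability that $t$ independent uniform $k$-sets cover each coordinate an even number of times.

Take $D=\lfloor n^{1-\delta}\rfloor$ and $t\leq D$. If $\pi_t>0$, then $v=kt/2$ is an integer, and every such sequence lies inside some set of size $v$. Therefore $\pi_t\leq\binom nv(v/n)^{kt}\leq(ev/n)^v$. For a constant $C_k$, this gives
\[
  \Adv_{\leq D}^2\leq\sum_{t\geq1}\bigl(C_kNn^{-k/2}D^{k/2-1}\bigr)^t.
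\]
If $N\leq n^C$, then $Nn^{-k/2}D^{k/2-1}\leq n^{C-\delta k/2-(1-\delta)}=o(1)$. This proves item~1.

\emph{The test.}
Call a sample $y$ \emph{selected with support $e$} if $|y_i|\geq(1+3\theta)\ell$ for all $i\in e$ and $|y_i|\leq\ell$ for all $i\notin e$. Such a sample gives the equation
\[
  \sum_{i\in e}u_i=|\{i\in e:y_i<0\}|\pmod2.
\]
Output \textsc{Planted} exactly when at least $2n$ samples are selected and the first $2n$ equations have a common solution. Under the null, the right sides are independent uniform bits given the magnitudes of all coordinates. The error probability is thus at most $2^{-n}$.

Under the noisy planted law, given $x$, each sample has density $\widetilde f_x(y)=\E f_x(y')$, where $y'=\sqrt{1-\eps}\,y+\sqrt\eps\,g$. The function $y\mapsto\E\psi_e(y')$ is odd in each coordinate of $e$, whereas selection depends only on magnitudes. So a sample is selected with the same probability as under the null. Since $\Pr\{|G|>\ell\}=o(1/n)$, that probability is
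\[
  \binom nk\,n^{-k(1+3\theta)^2-o(1)}=n^{-\delta'-o(1)}.
\]
For $N\geq n^{1+\delta}$, at least $2n$ samples are therefore selected with probability $1-o(1)$.

Let $y$ be selected with support $e$. With probability at least $1-2n^{-2}$ we have $\|g\|_\infty\leq\sqrt3\,\ell$. By the choice of $\eps_0$, in that event $J(y')=e$, and $y'$ has the same signs as $y$ on $e$. If $\prod_{i\in e}\sgn(y_i)\neq x^e$, it follows that $f_x(y')=0$ on this event, and so $\widetilde f_x(y)\leq4n^{-2}$. Thus a selected sample disagrees with $x$ with conditional probability at most $4n^{-2}$. With probability $1-O(1/n)$, the vector $u$ defined by $x_i=(-1)^{u_i}$ satisfies all $2n$ equations. This proves item~2.
\end{proof}

\section{Discussion and open problems}
\label{sec:discussion}

\paragraph{Boolean observations.}
Logarithmically many bits can take the place of one Gaussian entry.

\begin{proposition}
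\label{prop:boolean}
For every $\eps_0\in(0,1)$, there are an order $k$ and i.i.d.-prior models with entries in $\{\pm1\}^{\lceil k\log n\rceil}$ that have the following properties. Their advantage against the uniform null is $o(1)$ through degree $n^{(1-\eps_0)^2/16}$. A polynomial-time test strongly distinguishes them from that null after every bit is independently resampled at any rate $\eps\leq\eps_0$.
\end{proposition}

\begin{proof}
Put $\rho=1-\eps_0$ and $\gamma=\rho^2/16$. Choose $r$ with $2^{-r}<\gamma$, and then $k>r/\gamma$. Let $w=\lceil k\log n\rceil$. Define $\beta(y)=\sgn(\sum_jy_j)$ when $|\sum_jy_j|\geq\rho w/2$, and $\beta(y)=0$ otherwise.

Hoeffding's inequality gives $p\leq2e^{-\rho^2w/8}\leq2n^{-2\gamma k}$. For $D\leq n^\gamma$ we obtain $p\,n^\kappa D^k\leq2n^{k(2^{-r}-\gamma)}=o(1)$, so Proposition~\ref{prop:adv} applies.

Let $A$ consist of the all-ones vector. The coordinate sum of its noisy copy has mean at least $\rho w$, so Hoeffding's inequality gives $\widetilde\beta\geq1-2n^{-2\gamma k}$ on $A$. Also $\nu(A)\geq\frac12n^{-k\log2}$. Since $2\gamma k>r$ and $k(1-\log2)>r$, Lemmas~\ref{lem:null} and~\ref{lem:planted} apply.
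\end{proof}

\paragraph{Order three is necessary for rank one.}
The definition of $\PP_n(1,\beta)$ also makes sense for $k=2$. There the conjecture is true, for statistical reasons.

\begin{proposition}
\label{prop:matrix}
Let $k=2$, and let $\PP_n=\PP_n(1,\beta)$ for any odd $\beta=\beta_n:\RR\to[-1,1]$. Suppose that $\Adv_{\leq D}(\PP_n,\QQ_n)=O(1)$ with $D/\log n\to\infty$. Then, for fixed $\eps\in(0,1)$, no test strongly distinguishes $\OU_\eps\PP_n$ from $\QQ_n$.
\end{proposition}

\begin{proof}
Put $d=\lceil2\eps^{-1}\log n\rceil$. Let $\beta^{\leq d}$ be the projection of $\beta$ onto degree at most $d$, and put $q=\|\beta^{\leq d}\|_2^2$. Choose integers $t\to\infty$ with $t=o(n)$ and $td\leq D$.

Sum $\prod_{e\in H}\beta^{\leq d}(Y_e)$ over all $M\geq(n-t)^t/(2t)$ cycles $H$ of length $t$. This polynomial has null mean zero, null variance $Mq^t$, and planted mean $Mq^t$. Hence $Mq^t=O(1)$, which gives $nq\leq1+o(1)$.

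Noise multiplies the degree-$j$ Hermite coefficient by $(1-\eps)^{j/2}$. Thus $\widetilde p=\|\widetilde\beta\|_2^2$ satisfies
\[
  n\widetilde p\leq(1-\eps)nq+n(1-\eps)^d\leq1-\eps+o(1).
\]
With $\sigma$ uniform in $\{\pm1\}^n$, the second moment of the noisy likelihood ratio is
\[
  \E_\sigma\prod_{i<j}(1+\widetilde p\,\sigma_i\sigma_j)
  \leq\E_\sigma\exp\Bigl(\frac{\widetilde p}2\Bigl(\sum_i\sigma_i\Bigr)^2\Bigr)
  \leq(1-n\widetilde p)^{-1/2}=O(1).
\]
The second inequality holds because the even moments of $\sum_i\sigma_i$ are at most those of $N(0,n)$. By Cauchy--Schwarz, a bounded second moment rules out strong distinction.
\end{proof}

\paragraph{Why the earlier rank test does not extend.}
The test in \cite{Mao26} reads only edges between $O(\log n)$ fixed vertices and the rest of the graph. No such test can refute the conjecture for Boolean i.i.d.-prior models. The argument uses counts of complete bipartite subgraphs, in the spirit of \cite{CGW89}.

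\begin{proposition}
\label{prop:rows}
Let $\PP_n$ be a mixture of i.i.d.-prior models on $\{\pm1\}^{\binom{[n]}2}$. Suppose that its degree-$D$ advantage against the uniform law is $O(1)$, where $4\leq D\leq n^{1/10}$. If $T\leq(D\log n)/20$, then the edges between $[T]$ and its complement are jointly $o(1)$-close to uniform in total variation.
\end{proposition}

\begin{proof}
Let $W(x,y)$ be the mean of an edge given its two labels and the mixture component. Put $R(y,y')=\E_xW(x,y)W(x,y')$ and $c_j=\E R(y,y')^j$, where the last expectation is over independent labels $y,y'$ and over the component.

The number $c_j$ is the Fourier coefficient of $\PP_n$ at each copy of $K_{2,j}$, and there are at least $\binom n{j+2}$ copies. For $1\leq j\leq D/2$, we have $\binom n{j+2}\geq n^{0.9(j+2)}$. The advantage bound therefore gives $|c_j|=O(n^{-0.45(j+2)})$, uniformly in $j$. Let $j_0\geq D/4$ be the largest even integer not exceeding $D/2$. Since $|R|\leq1$, we also have $|c_j|\leq c_{j_0}$ for all $j\geq j_0$.

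Given the component and the first $T$ labels, the $n-T$ columns are i.i.d.\ from some law $\mu$ on $\{\pm1\}^T$. By Parseval's identity,
\[
  n\,\E\chi^2(\mu\,\|\,\mathrm{Unif})
  =n\sum_{j\geq1}\binom Tjc_j
  \leq O(n^{0.1})\Bigl(\sum_{j\geq1}(Tn^{-0.45})^j+2^Tn^{-0.45j_0}\Bigr).
\]
This is $o(1)$, because $T\leq n^{0.1}\log n$, $2^T\leq n^{0.2j_0}$, and $j_0\geq2$. Relative entropy is convex, additive over independent columns, and at most $\chi^2$. Pinsker's inequality completes the proof.
\end{proof}

\paragraph{What a repair would need.}
Our tensor examples exploit the fact that Ornstein--Uhlenbeck noise leaves $|\widetilde\beta|$ close to one in the tails. Resampling whole entries does not, since it multiplies $\beta$ by $1-\eps$. Imposing both kinds of noise is still not enough by itself. Mao's Gaussian example depends only on signs, so it survives small amounts of both.

A candidate that survives both constructions requires an i.i.d.\ prior \emph{and} both kinds of noise. Its simplest analogue is the conjecture for Boolean graphs with i.i.d.\ vertex labels. Proposition~\ref{prop:rows} excludes one family of tests in that setting. We do not know whether the conjecture holds there.

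\end{document}
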